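\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\APS}{\mathsf{APS}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\XOS}{\mathsf{XOS}}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}

\title{Near-Exact APS Allocations with Small Goods and Entitlements:\\ Two Matroids Versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely the Any Price Share ($\APS$) can be approached when each agent's use of indivisible goods is limited by several matroid constraints. Kulkarni, Kulkarni and Mehta proved that $\APS$ equals the maximin share ($\MMS$) for the rank function of one matroid, and that the two shares can be a factor of two apart for binary $\XOS$ valuations. We determine how many constraints it takes for a gap to survive in large instances.

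With two matroids the gap disappears. Let each agent have her own weights and her own two matroids. If all entitlements are at most $\theta$, and no agent values a single good above a $\theta$ fraction of her $\APS$, then some allocation gives every agent a $1-9\theta^{1/9}$ fraction of her $\APS$. The bound does not depend on the number of goods. It also covers assignment and Rado valuations under a matroid constraint. The known guarantees for general and binary $\XOS$ valuations are at most $1/2$.

With three matroids the gap persists. There is a constant $c>0$ such that, for every number $n\ge3$ of equally entitled agents, some binary valuation defined by three partition matroids has $\APS\ge 2^n$ and $\APS\ge(1+c)\MMS$. With a number of matroids that depends only on $\varepsilon$, the ratio reaches $2-2/n-\varepsilon$. Our results concern existence, and we make no claim about running time.
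\end{abstract}

\section{Introduction}

In share-based fair division, $m$ indivisible goods are divided among $n$ agents, and each agent compares her bundle with a benchmark computed from her own valuation. The maximin share ($\MMS$) \cite{Bud11} is the value of the worst bundle in her best partition into $n$ bundles. The Any Price Share ($\APS$) \cite{BEF21} is the value she can always afford when the goods have total price one and her budget is her entitlement. The latter is defined for unequal entitlements, and is at least the $\MMS$ for equal ones.

Kulkarni, Kulkarni and Mehta \cite{KKM24} compared these shares for valuations with binary marginals. For matroid rank functions they proved $\APS=\MMS$, and deduced that exact $\APS$ allocations exist. For binary $\XOS$ valuations they proved $\APS\le2\MMS+1$, and showed that the factor two is needed.

A natural hierarchy lies between these two results. Suppose that a set of goods is usable if it is independent in each of $k$ matroids, and that a bundle is worth as much as its best usable subset. The case $k=1$ gives matroid rank functions, while unbounded $k$ gives the rank function of any downward-closed family. A student who can attend one course per time slot and wants at most two courses per subject has $k=2$. So does an agent who uses her goods as the edges of a bipartite matching or of a branching. These valuations are $\XOS$, but already for $k=2$ they need not be submodular.

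Small examples separate the two shares for $k=2$ (Remark~\ref{rem:needed}). Applications such as course allocation, however, have many agents, and one would like to know which losses remain when instances grow. We therefore ask the following questions for instances with small entitlements, in which a single good is worth little compared with a share.

\medskip
\textit{Question 1: How many matroid constraints are needed to keep $\APS$ and $\MMS$ a constant factor apart?}

\textit{Question 2: With fewer constraints, can agents with different valuations all get nearly their $\APS$?}
\medskip

The answers are three and yes. The regime does not make the problem easy by itself. If the goods form $n-1$ large blocks and each agent can use only one block, then some agent gets at most half a block, although her $\APS$ is almost a whole block. We show that three matroids can imitate this example up to a constant dilution, for every $n$, and that two matroids admit no obstruction of any kind.

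In detail, we prove the following.
\begin{itemize}
\item \textbf{Two matroids} (Theorem~\ref{thm:two}). If all entitlements are at most $\theta$ and each good is worth at most $\theta\cdot\APS_i$ to each agent $i$, then a $(1-9\theta^{1/9})$-$\APS$ allocation exists. Weights, matroids and entitlements may differ between agents, and a good may have several possible uses. Neither smallness assumption can be dropped.
\item \textbf{Three matroids} (Theorem~\ref{thm:three}(i)). For an absolute constant $c>0$ and every $n\ge3$, there is a binary valuation with $\APS\ge2^n$ and $\APS\ge(1+c)\MMS$, under equal entitlements.
\item \textbf{The hierarchy} (Corollary~\ref{cor:limit}). Let $\gamma_k$ be the worst ratio $\APS/\MMS$ for binary valuations with $k$ matroids, in the limit where $n$ and $\APS$ both grow. Then $\gamma_1=\gamma_2=1<\gamma_3$, and $\gamma_k\to2$ as $k\to\infty$.
\end{itemize}
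These are asymptotic statements. The constant $c$ is very small, and the first bound is informative only for $\theta<9^{-9}$.

\subsection{Further Related Work}

\paragraph{Shares beyond additive valuations.}
Exact $\MMS$ allocations exist for matroid rank functions \cite{BV21}. For binary $\XOS$ valuations with arbitrary entitlements, Chen, Li, Luo and Zhang \cite{CLLZ26} obtain the optimal guarantee of $1/2$-$\APS$. For general $\XOS$ valuations, Feige and Rashkovits \cite{FR26} obtain $1/4$-$\APS$, Li and Sun \cite{LS26} obtain $5/16$-$\MMS$, and the guarantee of Feige and Grinberg \cite{FG26a} tends to $1/3$ for many equally entitled agents. Weighted hereditary set systems are studied in \cite{LV21,Hum25}, where the guarantee reaches $1/2$-$\MMS$. Feige and Fine \cite{FF26} give constant guarantees for subadditive agents with equal entitlements. All these results allow large goods. Guarantees tending to one as $n$ grows are known for the $\MMS$ of additive agents \cite{FG26b,LLT26}.

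\paragraph{Packing common independent sets.}
For identical agents with unit weights, our problem asks for $n$ large disjoint common independent sets of two matroids. The exact problem includes Rota's basis conjecture, of which Pokrovskiy \cite{Pok20} proved an asymptotic form. The closest work we know is that of Arndt, Moseley, Pruhs, Swamy and Zlatin \cite{AMPSZ26}. They cover the ground set by an almost optimal number of common independent sets, provided this number is large compared with the logarithm of the size of the ground set. Our Corollary~\ref{cor:two} overlaps with their theorem in that range. We do not obtain a full cover, but we need no relation between $n$ and $m$, and each agent may have different matroids and weights.

\paragraph{Techniques.}
Cutting alternating paths into short pieces is an idea of Lee, Sviridenko and Vondr\'ak \cite{LSV10} and of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ11}. Lemma~\ref{lem:round} is a version of it for convex objectives. Our sequential allocation is a deterministic form of the R\"odl nibble \cite{Rod85}, and the nested sets in Lemma~\ref{lem:excess} come from the theory of principal partitions \cite{Fuj09}. The lower bound combines induced matchings of Ruzsa--Szemer\'edi type (compare \cite{FLN02}), Kalai's dictatorship test \cite{Kal02,FKN02}, degree reduction by expanders \cite{PY91}, and the classical cycle gadget for three-dimensional matching \cite{GJ79}.

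\section{Notation and Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. For a vector $x$ and a set $S$, we write $x(S)=\sum_{e\in S}x(e)$, and $\one_S$ is the indicator vector of $S$. Inequalities between vectors, or between a vector and a number, hold in each coordinate.

\medskip\noindent\textbf{Model.}
The agents are $[n]$ and the goods are $[m]$. Agent $i$ has a monotone valuation $v_i:2^{[m]}\to\R_{\ge0}$ and an entitlement $b_i>0$, where $\sum_i b_i=1$. An allocation is a partition $(A_1,\dots,A_n)$ of $[m]$. By monotonicity, it suffices to construct disjoint bundles.

\subsection{Fairness Notions}

\paragraph{Any Price Share.}
Agent $i$'s share is $\APS_i=\min_p\max\{v_i(S):p(S)\le b_i\}$, where $p$ ranges over nonnegative price vectors of total one. We use the following equivalent description.

\begin{fact}[\cite{BEF21}]\label{fact:aps}
$\APS_i\ge z$ if and only if there is a distribution over bundles of value at least $z$ under which each good appears with probability at most $b_i$.
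\end{fact}

\paragraph{Maximin share.}
$\MMS_i$ is the maximum of $\min_j v_i(A_j)$ over all allocations. Whenever we compare the two shares, the entitlements are $1/n$, and then $\MMS_i\le\APS_i$. If all agents have the same valuation, every allocation gives some agent at most the $\MMS$.

\subsection{Valuation Functions}

\begin{definition}
A \emph{$k$-matroid valuation} is given by $k$ matroids on $[m]$ and weights $w\ge0$. The value $v(S)$ is the largest weight of a subset of $S$ that is independent in all $k$ matroids. We call it \emph{binary} if all weights are one.
\end{definition}

Such a valuation is a maximum of additive functions, so it is $\XOS$. A binary one has marginals in $\{0,1\}$. Our positive result holds for a wider class.

\begin{definition}
A \emph{two-matroid assignment valuation} is given by a finite set $E$ of \emph{uses}, a map $\pi:E\to[m]$ naming the good that each use consumes, weights $w\ge0$ on $E$, and two matroids on $E$. The value $v(S)$ is the largest weight of a common independent set of uses that consume distinct goods of $S$.
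\end{definition}

With one use per good, these are the $2$-matroid valuations. Taking the uses to be good--slot pairs gives assignment (OXS) valuations and Rado valuations \cite{GHV21}. These need only one matroid, so the second can restrict the sets of goods that the agent may use.

\subsection{Matroid Preliminaries}

For a matroid $\M$ on $E$ with rank function $r$, let
\[
P(\M)=\{x\in\R^E_{\ge0}:x(F)\le r(F)\text{ for all }F\subseteq E\}.
\]
This is the convex hull of the indicator vectors of the independent sets. In a \emph{partition matroid}, a set is independent if it has at most one element from each class of a fixed partition. We need three standard facts \cite{Sch03}.

\begin{fact}[Edmonds]\label{fact:edmonds}
$P(\M^1)\cap P(\M^2)$ is the convex hull of the indicator vectors of the common independent sets of $\M^1$ and $\M^2$.
\end{fact}

\begin{fact}[Exchange]\label{fact:exchange}
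For independent sets $I,J$ of a matroid, there is an injective partial map $\sigma$ from $J\setminus I$ to $I\setminus J$ with the following property. For $e\in J\setminus I$, the set $I+e-\sigma(e)$ is independent if $\sigma(e)$ is defined, and $I+e$ is independent otherwise.
\end{fact}

This is Brualdi's exchange theorem, applied after extending the smaller set within $I\cup J$ to the size of the larger.

\begin{fact}[Greedy]\label{fact:greedy}
Let $y,w\in\R^E_{\ge0}$ and $W_\lambda=\{e:w(e)>\lambda\}$. There is $z\in P(\M)$ with $z\le y$ and
\[
w\cdot(y-z)=\int_0^\infty\max_{F\subseteq W_\lambda}\bigl(y(F)-r(F)\bigr)\,d\lambda .
\]
\end{fact}

Here $z$ is the greedy solution in the polymatroid $\{z\in P(\M):z\le y\}$, whose rank function is $W\mapsto\min_{F\subseteq W}(r(F)+y(W\setminus F))$.

\section{Valuations with Two Matroids}\label{sec:two}

This section proves the following theorem.

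\begin{theorem}\label{thm:two}
Let $0<\theta\le1$. Suppose that every agent has a two-matroid assignment valuation and entitlement at most $\theta$. Then there is an allocation such that
\[
v_i(A_i)\ge(1-9\theta^{1/9})\,\APS_i
\]
for every agent $i$ who values each single good at most $\theta\cdot\APS_i$.
\end{theorem}

Applying it to identical agents compares the two shares.

\begin{corollary}\label{cor:two}
For $n$ equally entitled agents and a binary $2$-matroid valuation with $\APS\ge1$,
\[
\bigl(1-9\min\{n,\APS\}^{-1/9}\bigr)\APS\le\MMS\le\APS .
\]
\end{corollary}

\noindent\textbf{Proof Idea.}
Fact~\ref{fact:aps} gives each agent a point in her matroid intersection polytope, and these points form a fractional allocation. We round them one at a time. When an agent takes her bundle, the waiting agents lose their fractions of those goods, and we compensate them by scaling up their fractions of the other goods. This may push their points out of their polytopes, in any of exponentially many constraints.

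We measure all these violations by one convex penalty, whose curvature is small in directions that involve few goods (Lemma~\ref{lem:excess}). Two matroids allow rounding through exchanges that involve few goods, so the penalty barely grows (Lemma~\ref{lem:round}). This serves the agents well on average (Lemma~\ref{lem:average}). The same rounding lemma then lets any badly served agent take a new bundle at little cost to the others (Lemma~\ref{lem:all}).

\medskip\noindent\textbf{Rounding under a convex objective.}
We first make the curvature condition precise.

\begin{definition}
Let $\kappa\in\R^E_{\ge0}$. A function $\Phi$ on a convex subset of $\R^E$ is \emph{$\kappa$-smooth} if each point $u$ of its domain has a vector $\nabla\Phi(u)$ such that, whenever $u+\Delta$ is in the domain,
\begin{equation}\label{eq:smooth}
0\le\Phi(u+\Delta)-\Phi(u)-\nabla\Phi(u)\cdot\Delta\le|\supp\Delta|\sum_e\kappa(e)\Delta(e)^2 .
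\end{equation}
\end{definition}

We use three simple rules. Taking a nonnegative combination of functions takes the same combination of their vectors $\kappa$. Substituting $a(e)+c(e)u(e)$ for each coordinate multiplies $\kappa(e)$ by $c(e)^2$. Finally, for any $\tau$ and $w$, the function $(\tau-w\cdot u)_+^2$ is $\kappa$-smooth with $\kappa(e)=w(e)^2$: its remainder in \eqref{eq:smooth} is at most $(w\cdot\Delta)^2$, and Cauchy--Schwarz applies.

\begin{lemma}\label{lem:round}
Let $x\in P(\M^1)\cap P(\M^2)$, let $0<\eta<1$, and let $\Phi$ be $\kappa$-smooth on $[0,1]^E$. There is a common independent set $I\subseteq\supp x$ with
\[
\Phi(\one_I)\le\Phi\bigl((1-\eta)x\bigr)+\frac8\eta\,\kappa\cdot x .
\]
\end{lemma}

\begin{proof}
Put $\ell=4/\eta$ and $\Phi'(u)=\Phi(u)+\ell\,\kappa\cdot u$, which is also $\kappa$-smooth. Choose $I$ to minimize $\Phi'(\one_I)$ among the common independent subsets of $\supp x$, and let $g=\nabla\Phi'(\one_I)$. We claim that every common independent set $J\subseteq\supp x$ satisfies
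\begin{equation}\label{eq:first-order}
g\cdot\bigl((1-\eta)\one_J-\one_I\bigr)\ge-\ell\,\kappa\cdot(\one_I+\one_J).
\end{equation}

Let $\sigma_1,\sigma_2$ be the maps of Fact~\ref{fact:exchange} for the two matroids. Form a graph on $I\triangle J$ by joining each $e\in J\setminus I$ to $\sigma_1(e)$ and $\sigma_2(e)$, where these are defined. Its components are paths and cycles that alternate between $I\setminus J$ and $J\setminus I$. Delete each vertex of $J\setminus I$ independently with probability $\eta$. For a component $Q$ of the remaining graph, put $\Delta_Q=\one_{Q\cap J}-\one_{Q\cap I}$.

The point $\one_I+\Delta_Q/|Q|$ lies in $P(\M^a)$ for $a=1,2$. To see this, take the independent set supplied by $\sigma_a$ for each $e\in Q\cap J$, and the set $I-f$ for each $f\in Q\cap I$ outside $\sigma_a(Q\cap J)$. Add copies of $I$ until there are $|Q|$ sets. Since $\sigma_a$ is injective and maps $Q\cap J$ into $Q$, their average is the stated point.

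By Fact~\ref{fact:edmonds}, this point is the mean of $\one_K$ for a random common independent set $K$. Necessarily $K\triangle I\subseteq Q$, and each element of $Q$ lies in $K\triangle I$ with probability $1/|Q|$. The choice of $I$ and \eqref{eq:smooth} give
\[
0\le\mathbb E\bigl[\Phi'(\one_K)-\Phi'(\one_I)\bigr]\le\frac{g\cdot\Delta_Q}{|Q|}+\kappa(Q).
\]
Thus $g\cdot\Delta_Q\ge-|Q|\,\kappa(Q)$.

Now fix a vertex and walk from it in one direction. If the walk passes $N$ surviving vertices of $J\setminus I$ before it stops, it reaches at most $2N+1$ vertices, and $\mathbb E N\le(1-\eta)/\eta$. So the expected size of the component containing the vertex, counted as zero if the vertex is deleted, is at most $3+4(1-\eta)/\eta\le\ell$. Summing over the components and taking expectations yields
\[
g\cdot\bigl((1-\eta)\one_{J\setminus I}-\one_{I\setminus J}\bigr)\ge-\ell\,\kappa(I\triangle J).
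\]
For $f\in I\cap J$, comparing $I$ with $I-f$ gives $-g(f)\ge-\kappa(f)$. Adding $\eta$ times these inequalities proves \eqref{eq:first-order}.

By Fact~\ref{fact:edmonds}, we may average \eqref{eq:first-order} over $J$ to replace $\one_J$ by $x$. The lower bound in \eqref{eq:smooth} then gives
\[
\Phi'\bigl((1-\eta)x\bigr)\ge\Phi'(\one_I)-\ell\,\kappa\cdot(\one_I+x)=\Phi(\one_I)-\ell\,\kappa\cdot x .
\]
The left side is at most $\Phi((1-\eta)x)+\ell\,\kappa\cdot x$, and the lemma follows.
\end{proof}

\noindent\textbf{A penalty for leaving the polytope.}
The loss in Fact~\ref{fact:greedy} is convex in $y$, but it is not smooth. Averaging over dilations of the polytope makes it smooth, with no dependence on the size of the ground set.

\begin{lemma}\label{lem:excess}
Let $\M$ be a matroid on $E$, let $w\ge0$, and let $0<\eta<1$. There is a function $\Psi:\R^E_{\ge0}\to\R_{\ge0}$ such that:
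\begin{enumerate}
\item[(a)] $\Psi(y)=0$ for $y\in(1-\eta)P(\M)$;
\item[(b)] for every $y\ge0$ there is $z\in P(\M)$ with $z\le y$ and $w\cdot(y-z)\le\Psi(y)$;
\item[(c)] $\Psi$ is $(w/\eta)$-smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
With $W_\lambda$ as in Fact~\ref{fact:greedy}, define
\[
\psi_W(y)=\int_{1-\eta}^1\max_{F\subseteq W}\bigl(y(F)-t\,r(F)\bigr)\,dt,
\qquad
\Psi(y)=\frac1\eta\int_0^\infty\psi_{W_\lambda}(y)\,d\lambda .
\]
Part (a) is immediate. The maximum is nonincreasing in $t$, so Fact~\ref{fact:greedy} gives (b).

For (c), fix $W$, and let $F_t(y)$ be the largest maximizer of $y(F)-t\,r(F)$ over $F\subseteq W$. For $t>0$ it is unique, because submodularity makes the maximizers closed under union. For $t\le0$ it is $W$. Let $y'=y+\Delta\ge0$ and $D=\sum_{e\in W}|\Delta(e)|$. We claim that
\begin{equation}\label{eq:nested}
F_t(y')\subseteq F_{t-D}(y).
\end{equation}
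We may assume $t>D$. Write $F'=F_t(y')$ and $F=F_{t-D}(y)$, and put $a=r(F\cup F')-r(F)$. It suffices to show that $y(F'\setminus F)\ge(t-D)a$, since $F\cup F'$ is then a maximizer for $y$ and $t-D$. This is clear if $a=0$. Otherwise $a\ge1$, as ranks are integers. The optimality of $F'$ and submodularity give
\[
y'(F'\setminus F)\ge t\bigl(r(F')-r(F\cap F')\bigr)\ge ta .
\]
Hence $y(F'\setminus F)\ge ta-D\ge(t-D)a$, which proves \eqref{eq:nested}.

The vector $g_y=\int_{1-\eta}^1\one_{F_t(y)}\,dt$ is a subgradient of $\psi_W$ at $y$, and is supported on $W$. Shifting the interval of integration by $D$ changes each coordinate by at most $D$. So \eqref{eq:nested} gives $g_{y'}\le g_y+D$, and the same holds with $y$ and $y'$ exchanged. The two subgradient inequalities now imply
\[
0\le\psi_W(y')-\psi_W(y)-g_y\cdot\Delta\le(g_{y'}-g_y)\cdot\Delta\le D^2\le|\supp\Delta|\sum_{e\in W}\Delta(e)^2 .
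\]
Set $W=W_\lambda$, integrate over $\lambda$, and divide by $\eta$.
\end{proof}

We combine the penalties of an agent's two matroids with a term for lost value.

\begin{lemma}\label{lem:penalty}
Let $P=P(\M^1)\cap P(\M^2)$, let $0\le w\le1$, and let $0<\eta\le1/2$. There is a function $G:\R^E_{\ge0}\to\R_{\ge0}$ such that:
\begin{enumerate}
\item[(a)] $G((1-\eta)x)=0$ whenever $x\in P$ and $w\cdot x=1$;
\item[(b)] for every $y\ge0$ there is $z\in P$ with $z\le y$, $w\cdot z\le1$ and $(1-\eta-w\cdot z)_+^2\le G(y)$;
\item[(c)] $G$ is $(5w/\eta)$-smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ be the sum of the functions of Lemma~\ref{lem:excess} for $\M^1$ and $\M^2$, and put
\[
G(y)=2(1-\eta-w\cdot y)_+^2+2\Psi(y).
\]
Part (a) is clear, and (c) holds because $2w(e)^2+4w(e)/\eta\le5w(e)/\eta$.

For (b), let $z$ be the coordinatewise minimum of the two vectors from Lemma~\ref{lem:excess}(b). Then $z\in P$ and $w\cdot(y-z)\le\Psi(y)$. Therefore
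\[
(1-\eta-w\cdot z)_+\le(1-\eta-w\cdot y)_++\min\{1,\Psi(y)\},
\]
and the square of the right side is at most $G(y)$. If $w\cdot z>1$, scale $z$ down to have weight one. The left side is then zero.
\end{proof}

\noindent\textbf{The allocation.}
The next two lemmas share the following setting. We have $0<\eta\le1/6$, $\theta=\eta^9$, and positive numbers $b_i$ with $\sum_i b_i\le1$. Agent $i$ has two matroids on $[m]$ with intersection polytope $P_i$, and vectors $x_i,w_i$ such that
\begin{equation}\label{eq:setting}
x_i\in P_i,\qquad x_i\le b_i\le\theta,\qquad 0\le w_i\le\theta,\qquad w_i\cdot x_i=1 .
\end{equation}
A \emph{packing} is a tuple $(I_1,\dots,I_n)$ of disjoint sets in which $I_i$ is independent in both matroids of agent $i$. Put $\tau=(1-\eta)^2$. The \emph{shortfall} of agent $i$ is $\delta_i=(\tau-w_i(I_i))_+$.

\begin{lemma}\label{lem:average}
There is a packing with $\sum_i b_i\delta_i^2\le48\eta^4$.
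\end{lemma}

\begin{proof}
Let $G_i$ be the function of Lemma~\ref{lem:penalty} for agent $i$. We serve the agents in order, maintaining the set $R$ of remaining goods and a vector $q$. Initially $R=[m]$ and $q=1$. After $j$ agents have been served, we require
\begin{equation}\label{eq:q}
q(e)\ge1-(1-\eta)\sum_{i\le j}x_i(e)\ge\eta\qquad\text{for all }e\in[m].
\end{equation}
Each waiting agent $i>j$ holds the vector $y_i(e)=(1-\eta)x_i(e)\one_R(e)/q(e)$. We track
\[
\Pi_j=\sum_{i\le j}b_i\delta_i^2+\sum_{i>j}b_iG_i(y_i).
\]
Lemma~\ref{lem:penalty}(a) gives $\Pi_0=0$. It suffices to serve agent $j$ so that $\Pi_j\le\Pi_{j-1}+48\eta^4b_j$.

Let $z\le y_j$ be the vector given by Lemma~\ref{lem:penalty}(b). It is supported on $R$, and $z\le b_j/\eta$. Put
\[
q'(e)=q(e)\bigl(1-(1-\eta)z(e)\bigr).
\]
Since $q(e)z(e)\le(1-\eta)x_j(e)$, the vector $q'$ satisfies \eqref{eq:q}. For $u\in[0,1]^m$ and $i>j$, define
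\[
y_i^u(e)=\frac{(1-\eta)x_i(e)\one_R(e)\,(1-u(e))}{q'(e)},
\qquad
\Phi(u)=b_j(\tau-w_j\cdot u)_+^2+\sum_{i>j}b_iG_i(y_i^u).
\]
At $u=(1-\eta)z$ we have $y_i^u=y_i$, and $(\tau-w_j\cdot u)_+^2\le(1-\eta-w_j\cdot z)_+^2\le G_j(y_j)$. Thus
\begin{equation}\label{eq:mean}
\Phi\bigl((1-\eta)z\bigr)\le\sum_{i\ge j}b_iG_i(y_i).
\end{equation}
By Lemma~\ref{lem:penalty}(c) and $q'\ge\eta$, the function $\Phi$ is $\kappa$-smooth for
\[
\kappa(e)=b_jw_j(e)^2+\frac5{\eta^3}\sum_{i>j}b_iw_i(e)x_i(e)^2 .
\]
Using \eqref{eq:setting}, $w_j\cdot z\le1$ and $z\le b_j/\eta$, we get
\[
\kappa\cdot z\le b_j\theta+\frac{5\theta b_j}{\eta^4}\sum_{i>j}b_i\,(w_i\cdot x_i)\le6\eta^5b_j .
\]
Lemma~\ref{lem:round}, applied to $z$, gives a common independent set $I_j\subseteq R$ with
\[
\Phi(\one_{I_j})\le\Phi\bigl((1-\eta)z\bigr)+48\eta^4b_j .
\]
Give $I_j$ to agent $j$, and replace $R$ by $R\setminus I_j$ and $q$ by $q'$. The waiting agents now hold the vectors $y_i^u$ for $u=\one_{I_j}$. Hence $\Pi_j=\sum_{i<j}b_i\delta_i^2+\Phi(\one_{I_j})$, and \eqref{eq:mean} gives the required bound.
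\end{proof}

\begin{lemma}\label{lem:all}
There is a packing with $w_i(I_i)\ge1-6\eta$ for every agent $i$.
\end{lemma}

\begin{proof}
Choose a packing that minimizes $D=\sum_jb_j\delta_j^2$ and, subject to this, uses the fewest goods. By Lemma~\ref{lem:average}, $D\le48\eta^4$. Also $w_j(I_j)\le\tau+\theta\le1$ for all $j$, since otherwise a good could be dropped without changing $D$.

Fix an agent $i$, and define
\[
\Phi(u)=b_i(\tau-w_i\cdot u)_+^2+\sum_{j\ne i}b_j\Bigl(\tau-\sum_{e\in I_j}w_j(e)(1-u(e))\Bigr)_+^2 .
\]
If $K$ is a common independent set of agent $i$, then $\Phi(\one_K)$ is the objective of the packing in which $i$ holds $K$ and every other agent $j$ holds $I_j\setminus K$. So $\Phi(\one_K)\ge D$.

At $u=(1-\eta)x_i$ the first term vanishes, and each other agent loses weight at most $b_iw_j(I_j)\le b_i$. Since $\sum_jb_j\delta_j\le\sqrt D$ by Cauchy--Schwarz,
\[
\Phi\bigl((1-\eta)x_i\bigr)\le\sum_{j\ne i}b_j(\delta_j+b_i)^2\le D-b_i\delta_i^2+2b_i\sqrt D+b_i^2 .
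\]
The function $\Phi$ is $\kappa$-smooth for $\kappa(e)=b_iw_i(e)^2+\sum_{j\ne i}b_jw_j(e)^2\one_{I_j}(e)$, and $\kappa\cdot x_i\le2\theta b_i$. Applying Lemma~\ref{lem:round} to $x_i$ and dividing by $b_i$, we obtain
\[
\delta_i^2\le2\sqrt D+b_i+16\theta/\eta\le14\eta^2+17\eta^8\le16\eta^2 .
\]
Therefore $w_i(I_i)\ge\tau-4\eta\ge1-6\eta$.
\end{proof}

It remains to reduce the theorem to \eqref{eq:setting}, by choosing at most one use of each good for each agent.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\eta=\theta^{1/9}$. We may assume $\eta\le1/9$. Disregard the agents who have $\APS_i=0$ or who fail the condition on single goods. Fix a remaining agent $i$ and scale her weights so that $\APS_i=1$. We omit the index $i$ from her uses, weights and polytope.

Take the distribution of Fact~\ref{fact:aps}, and replace each bundle by a set of uses that attains its value. Averaging the indicator vectors, and scaling down if necessary, gives $x\in P$ with
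\[
w\cdot x=1,\qquad X(e):=x(\pi^{-1}(e))\le b_i\quad\text{for every good }e .
\]
Delete the uses outside $\supp x$. Each remaining use is feasible by itself, so its weight is at most $\theta$.

The vector $\xi(a)=x(a)/X(\pi(a))$ lies in the polytope of the partition matroid with classes $\pi^{-1}(e)$. Put $y^u(a)=X(\pi(a))u(a)$ and $\Phi(u)=G(y^u)$, with $G$ from Lemma~\ref{lem:penalty}. Then $\Phi((1-\eta)\xi)=0$, and $\Phi$ is $\kappa$-smooth for $\kappa(a)=5w(a)X(\pi(a))^2/\eta$. In particular $\kappa\cdot\xi\le5\theta/\eta$.

Apply Lemma~\ref{lem:round} to $\xi$, with both matroids equal to this partition matroid. We obtain a set $I$ of uses on which $\pi$ is injective, such that $\Phi(\one_I)\le40\eta^7\le\eta^2$. Lemma~\ref{lem:penalty}(b) now gives $z\in P$, supported on $I$, with $z\le b_i$ and $w\cdot z\ge1-2\eta$.

Restrict the agent's matroids to $I$, identify $I$ with $\pi(I)$, and make all other goods loops of weight zero. Let $x_i=z$ and $w_i=w/(w\cdot z)\le2\theta$. Doing this for every remaining agent establishes \eqref{eq:setting}, with $2\theta$ in place of $\theta$ and $2^{1/9}\eta\le1/6$ in place of $\eta$. By Lemma~\ref{lem:all}, these agents receive disjoint bundles of value at least
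\[
(1-2\eta)(1-6\cdot2^{1/9}\eta)\ge1-9\eta .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:needed}
Two classical examples show that both assumptions are needed, even for binary valuations.

\emph{Small goods are not enough.} On the edges of $K_4$, take the graphic matroid and the partition matroid whose classes are the three perfect matchings. The common independent sets of size three are the four stars. Any two stars meet, and each edge lies in two of them. For $t$ disjoint copies and two agents, $\APS=3t$ and $\MMS\le5t/2$.

\emph{Small entitlements are not enough} (compare \cite{Dri98}). Let $n$ be even, and take $n/2$ goods of each of the types $a,b,c,d$. For the first $n-1$ agents, use the partitions $ac\,|\,bd$ and $ad\,|\,bc$, so that their usable pairs are $ab$ and $cd$. For the last agent, use $ab\,|\,cd$ and $ad\,|\,bc$, so that her usable pairs are $ac$ and $bd$. Every $\APS$ is $2$. If the first $n-1$ agents get value $2$, they leave at most a pair $ab$ or $cd$, and the last agent gets value at most $1$.
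\end{remark}

\section{Valuations with Three or More Matroids}\label{sec:three}

We now show that Theorem~\ref{thm:two} fails with one more matroid, even for identical agents and unit weights. All entitlements in this section are $1/n$.

\begin{theorem}\label{thm:three}
The following hold with partition matroids.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for every $n\ge3$, some binary $3$-matroid valuation has $\APS\ge2^n$ and $\APS\ge(1+c)\MMS$.
\item[(ii)] For every $0<\varepsilon<1$ there is $k$ such that, for every $n\ge3$, some binary $k$-matroid valuation has $\APS\ge2^n$ and $\APS\ge(2-2/n-\varepsilon)\MMS$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Idea.}
We want $n-1$ blocks of goods that cannot be usefully mixed. The difficulty is to enforce this with a number of matroids that does not grow with $n$. We take the goods to be copies of the edges of a hypercube, with one block per direction. The edges in direction $\varphi$ are the only ones that go upwards from $\{x:x_\varphi=0\}$ to $\{x:x_\varphi=1\}$. A bounded number of consistency checks per good forces every large usable set to go almost entirely across one such cut. A cycle gadget then moves all the checks into three matroids.

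We need two known facts. Let $V=\{0,1\}^d$, and let $\mathcal T$ be the set of triples in $V^3$ whose three bits are not all equal in any coordinate. Thus $|\mathcal T|=6^d$, and each point of a uniform triple is uniform in $V$.

\begin{fact}[\cite{Kal02,FKN02}; see {\cite[Section 2.5]{OD14}}]\label{fact:fkn}
There is a constant $c_0$ with the following property, for every $d$. Suppose that $f:V\to\{0,1\}$ is nonconstant on at least a $1-\xi$ fraction of the triples in $\mathcal T$. Then $f$ differs on at most $c_0\xi|V|$ points from some function of the form $x\mapsto x_\varphi$ or $x\mapsto1-x_\varphi$.
\end{fact}

\begin{fact}[Expanders; see \cite{HLW06}]\label{fact:expander}
For every $\beta>0$ there is $\Delta$ such that every finite set $O$ carries a graph of maximum degree at most $\Delta$ in which any two disjoint sets, each of size greater than $\beta|O|$, are joined by an edge.
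\end{fact}

\begin{lemma}\label{lem:blocks}
For every $0<\varepsilon<1$ there is $k$ such that the following holds for every $d\ge1$. There are disjoint sets $B_1,\dots,B_d$ of a common size $s\ge1/\varepsilon$ divisible by $6^d$, and $k$ partition matroids on their union. Each $B_\varphi$ is a common independent set, and every common independent set $I$ satisfies
\[
|I|\le\max_\varphi|I\cap B_\varphi|+\varepsilon s .
\]
\end{lemma}

\begin{proof}
\textbf{Construction.}
Put $\zeta=\varepsilon/4$. Choose an integer $t\ge1$ such that $6^t\ge1/\varepsilon$ and $\xi:=\ln(1/\zeta)/t$ satisfies $(2c_0+1)\xi\le\zeta$. Put $L=3t+1$ and $\beta=\zeta/(2L)$, and take $\Delta\ge1$ from Fact~\ref{fact:expander}. These parameters depend only on $\varepsilon$.

A \emph{position} is an element $u=(x,z)$ of $U=V\times\mathcal T^t$. We view it as a list $(u_1,\dots,u_L)$ of points of $V$, with $u_1=x$. For each $p\in V$, let $O_p=\{(u,j):u_j=p\}$ be its set of occurrences. Place a graph from Fact~\ref{fact:expander} on $O_p$, and orient its edges arbitrarily.

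We create one \emph{resource} for each position, and two resources $(\mathsf e,0),(\mathsf e,1)$ for each edge $\mathsf e$ of these graphs. A \emph{state} is a pair $(u,\alpha)\in U\times\{0,1\}^L$. It occupies
\begin{itemize}
\item the resource of the position $u$;
\item the resource $(\mathsf e,\alpha_j)$, for each $j$ and each edge $\mathsf e$ leaving $(u,j)$;
\item the resource $(\mathsf e,1-\alpha_j)$, for each $j$ and each edge $\mathsf e$ entering $(u,j)$.
\end{itemize}
Thus two states at different positions share a resource exactly when they assign different bits to two adjacent occurrences. We take two disjoint copies of the states and resources, called the \emph{tail} and \emph{head} sides.

The block $B_\varphi$ consists of the goods $(\varphi,x,z)$ with $(x,z)\in U$ and $x_\varphi=0$. Such a good has tail position $(x,z)$ and head position $(x+e_\varphi,z)$, where $e_\varphi$ is the unit vector. On each side, its state lists the $\varphi$-th bits of the points of that position. The good occupies the resources of its two states. We have $s=|U|/2=2^{d-1}6^{dt}$.

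Call a set of goods \emph{feasible} if no two of them share a resource. Each block is feasible, since its goods have distinct positions on each side and assign the bit $p_\varphi$ to every occurrence of $p$.

The states at one position occupy at most $1+2L\Delta$ resources in total, and each resource is associated with at most two positions. So the resources of one side can be colored greedily with $4L\Delta+1$ colors, in such a way that no state occupies two of the same color. Use different colors on the two sides. Each color defines a partition matroid, in which the goods occupying one resource of that color form a class, and all other goods are singleton classes. The feasible sets are exactly the common independent sets of these $k=8L\Delta+2$ matroids.

\medskip\noindent\textbf{Correctness.}
Let $I$ be feasible. Its tail states assign bits to some occurrences, at most one bit to each, and adjacent occurrences never receive different bits. By Fact~\ref{fact:expander}, for each $p$ there is a bit $f(p)$ such that at most $\beta|O_p|$ occurrences of $p$ receive the other bit. Define $h(p)$ in the same way on the head side.

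Discard the goods whose tail state disagrees somewhere with $f$, or whose head state disagrees somewhere with $h$. There are at most $2\beta L|U|=\zeta|U|$ of them. Each good $(\varphi,x,z)$ of the remaining set $I'$ satisfies
\begin{equation}\label{eq:agree}
f(x)=0,\qquad h(x+e_\varphi)=1,\qquad f(p)=h(p)=p_\varphi\ \text{ for every point $p$ of $z$}.
\end{equation}
If $|I'|\le\zeta|U|$, then $|I|\le2\zeta|U|=\varepsilon s$ and we are done. Assume otherwise. At most $|V|$ goods of $I'$ have the same $z$, so more than a $\zeta$ fraction of all $z\in\mathcal T^t$ appear in $I'$.

Call a triple \emph{consistent} if $f$ is nonconstant on it and $f=h$ at its first point. Let $\rho$ be the fraction of consistent triples. By \eqref{eq:agree}, each $z$ appearing in $I'$ consists of $t$ consistent triples. Hence $\rho^t>\zeta$, and $1-\rho\le-\ln\rho\le\xi$. Fact~\ref{fact:fkn} gives a function $g$, of the form $x_{\varphi^*}$ or $1-x_{\varphi^*}$, that differs from $f$ on at most $c_0\xi|V|$ points. It differs from $h$ on at most $(c_0+1)\xi|V|$ points.

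Discard also the goods with $f(x)\ne g(x)$ or $h(x+e_\varphi)\ne g(x+e_\varphi)$. Positions are distinct on each side, so there are at most $(2c_0+1)\xi|U|\le\zeta|U|$ of them. Every good that is left has $g(x)=0$ and $g(x+e_\varphi)=1$, which forces $\varphi=\varphi^*$. In total we discarded at most $2\zeta|U|=\varepsilon s$ goods.
\end{proof}

\noindent\textbf{Reduction to three matroids.}
The reduction attaches a gadget to each state. There are only $O_\varepsilon(s)$ states, although there are $ds$ goods, and this keeps the gap independent of $d$.

\begin{lemma}\label{lem:reduce}
For every $0<\varepsilon<1$ there is $K$ such that the following holds for all $d,n\ge1$. The blocks of Lemma~\ref{lem:blocks} can be supplemented with disjoint sets $H_1,\dots,H_n$ of auxiliary goods, and with three partition matroids, so that the resulting binary valuation satisfies
\begin{enumerate}
\item[(a)] $v(S\cup H_j)\ge Ks+|S|$ for every $j\in[n]$ and every subset $S$ of a block;
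\item[(b)] $v(S)\le Ks+\max_\varphi|S\cap B_\varphi|+\varepsilon s$ for every set $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the construction above. There are $2\cdot2^L|U|=2^{L+2}s$ states, each occupying at most $r=1+L\Delta$ resources. Put $K=2^{L+2}r$.

For each state, create a cycle of $2r$ auxiliary goods
\[
\mathrm{off}_1,\ \mathrm{on}_1,\ \dots,\ \mathrm{off}_r,\ \mathrm{on}_r ,
\]
and assign the resources of the state to distinct on-goods. We use the following classes.
\begin{enumerate}
\item For each resource, the on-goods assigned to it form a class. For each state, its good $\mathrm{off}_1$ and all the original goods having that state form a class.
\item In each cycle, the pairs $\{\mathrm{off}_a,\mathrm{on}_a\}$ are classes.
\item In each cycle, the pairs $\{\mathrm{on}_a,\mathrm{off}_{a+1}\}$ are classes, with indices modulo $r$.
\end{enumerate}
On the tail side, put classes of kinds $1,2,3$ in matroids $1,2,3$, respectively. On the head side, put them in matroids $2,1,3$. The classes within each matroid are disjoint, and we complete them to a partition by singletons. Finally, replace every auxiliary good by $n$ copies lying in the same classes, and let $H_j$ consist of the $j$-th copies.

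For (a), take $S$, the on-goods of the states of $S$, and the off-goods of all other states, using copies from $H_j$. Since $S$ is feasible, this is a common independent set of size $Ks+|S|$.

For (b), let $I\subseteq S$ be a common independent set. It contains at most $r$ goods from each cycle, with equality only if it has copies of all the on-goods or of all the off-goods. Each state belongs to at most one original good of $I$. If it belongs to one, then $I$ has no copy of its good $\mathrm{off}_1$, so its cycle is either fully on or contributes at most $r-1$ goods.

Let $I^*$ be the set of original goods in $I$ whose two cycles are both fully on. Charge each other original good of $I$ to one of its cycles that contributes at most $r-1$ goods. No cycle is charged twice, so $|I|\le Ks+|I^*|$. The classes of kind 1 ensure that $I^*$ is feasible in the construction of Lemma~\ref{lem:blocks}, and that lemma proves (b).
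\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take $d=n-1$ blocks of size $s$, and put $s'=\lfloor s(n-1)/n\rfloor$. As $n\ge3$ and $6^{n-1}$ divides $s$, we have $s'\ge2s/3\ge2^n$. Choose a uniform block, and then a uniform subset of it of size $s'$. Each good appears with probability at most $1/n$.

On the other hand, in a partition into $n$ bundles, at most one bundle contains more than half of any given block. So some bundle contains at most $s/2$ goods of every block.

For (i), use Lemma~\ref{lem:reduce} with $\varepsilon=1/12$, and add a uniformly chosen $H_j$ to the random subset. Fact~\ref{fact:aps} and the preceding observation give
\[
\APS\ge Ks+\tfrac23s,\qquad \MMS\le Ks+\tfrac7{12}s .
\]
We may therefore take $c=1/(12K+7)$.

For (ii), use Lemma~\ref{lem:blocks} with $\varepsilon'=\varepsilon/6$. Then $\APS\ge s'\ge(1-1/n-\varepsilon')s$ and $\MMS\le(1/2+\varepsilon')s$. The ratio of these bounds is at least $2-2/n-6\varepsilon'$.
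\end{proof}

We can now describe the hierarchy. Let
\[
\gamma_k=\lim_{N\to\infty}\ \sup\ \frac{\APS}{\MMS},
\]
where the supremum ranges over all $n\ge N$ and all binary $k$-matroid valuations with $\APS\ge N$.

\begin{corollary}\label{cor:limit}
We have $1=\gamma_1=\gamma_2<\gamma_3\le\gamma_4\le\dots\le2$ and $\lim_{k\to\infty}\gamma_k=2$.
\end{corollary}

\begin{proof}
Adding a matroid in which every set is independent shows that $\gamma_k\le\gamma_{k+1}$. The inequalities $\MMS\le\APS\le2\MMS+1$ for binary $\XOS$ valuations \cite{KKM24} give $1\le\gamma_k\le2$. Corollary~\ref{cor:two} gives $\gamma_2=1$, and Theorem~\ref{thm:three} gives the rest.
\end{proof}

\section{Conclusion}

When goods and entitlements are small, two matroid constraints per agent cost a vanishing fraction of the Any Price Share, and three can cost a constant fraction. With more constraints, the ratio between $\APS$ and $\MMS$ approaches the factor two of general binary $\XOS$ valuations.

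Several questions remain. We do not know the right exponent in Theorem~\ref{thm:two} or the value of $\gamma_3$. Our proof chooses global minimizers of convex functions over common independent sets, and an efficient version based on local search would be of interest. Finally, our methods rely on matroid structure, and they do not settle the question of \cite{KKM24} about the gap for binary subadditive valuations.

\end{document}
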